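\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Sol}{\mathbb S}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Convergence Proofs for Proximal Gradient\\ on Smooth Gap Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Zhu and Zhang analyze the proximal gradient method on the gap function of
a non-monotone variational inequality by passing through a hierarchy of error
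bounds. We replace that hierarchy by one elementary lemma. Their criterion for
linear convergence and their global homotopy theorem are proved at full
strength, the latter with no error bound at all. Their linear convergence
theorem for gap functions is false as printed, even for an affine mapping on a
rectangle. We give a short proof of a corrected statement and show by examples
that each correction is forced. For polytopes and finite solution sets, we
prove the printed statement itself for all small stepsizes.
\end{abstract}

\section{Introduction}

Given a closed convex set $\X\subset\RR^n$ and a $C^1$ mapping
$F:\RR^n\to\RR^n$, not necessarily monotone, consider
\[
\mbox{(VIP)}\qquad\mbox{find $p\in\X$ with }\ip{F(p)}{x-p}\ge0
\mbox{ for all }x\in\X .
\]
Its solution set $\Sol$ is assumed nonempty, and we write $d(x)=\dist(x,\Sol)$.
For $\lambda>0$, Fukushima's gap function \cite{F92} is
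\[
g(x)=\max_{y\in\X}\Big[\ip{F(x)}{x-y}-\frac1{2\lambda}\|x-y\|^2\Big].
\]
On $\X$ it is nonnegative and vanishes exactly on $\Sol$. The maximum is
attained at $y(x)=\proj_\X(x-\lambda F(x))$, and
\begin{equation}\label{grad}
\nabla g(x)=F(x)+\big(\nabla F(x)^\top-\lambda^{-1}I\big)(x-y(x)).
\end{equation}
Put $\psi=g+\mathcal I_\X$, where $\mathcal I_\X$ is the indicator function.
The proximal gradient (PG) method for $\psi$ with stepsize $\alpha$ is
$x^{k+1}=\proj_\X(x^k-\alpha\nabla g(x^k))$.

\subsection{The convergence theorems under study}

Throughout, $\partial$ is the Fr\'echet subdifferential and $[\phi<\nu]$ stands
for $\{x:\phi(x)<\nu\}$.

\begin{definition}[Uniform error bounds]
Let $\phi$ have minimum value $0$ and set of minimizers $\Sol$. Each condition
below is said to hold if, for some $\mu,\delta,\nu>0$, it is valid whenever
$d(x)<\delta$ and $\phi(x)<\nu$:
\[
\begin{array}{ll}
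\mbox{(u-KL)} & \phi(x)\le\mu\dist^2(0,\partial\phi(x)),\\[2pt]
\mbox{(u-SEB)}& d(x)\le\mu\dist(0,\partial\phi(x)),\\[2pt]
\mbox{(u-HEB)}& d(x)^2\le\mu\,\phi(x).
\end{array}
\]
\end{definition}

The central conclusion of Zhao, Zhu and Zhang \cite{ZZZ} is that, for some
$\beta\in(0,1)$,
\begin{equation}\label{Q}
d(x^{k+1})\le\beta\,d(x^k)\qquad\mbox{for all }k\ge0 .
\end{equation}
It comes in two forms. Their Theorem~1 relates \eqref{Q} to a proximal error
bound for general composite problems. Their Theorem~2 makes the following
assertion about (VIP).
\begin{quote}
$(\ast)$ If $\nabla g$ is Lipschitz on $\X$, $\Sol$ is compact, and $\psi$
satisfies one of the three uniform error bounds, then there is $\nu>0$ such
that \eqref{Q} holds whenever $0<\psi(x^0)<\nu$.
\end{quote}
Their Theorem~4 uses $(\ast)$ to obtain global convergence of a homotopy method
for affine problems. Their Theorem~3, on sufficient conditions for the error
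bounds, is neither used nor reproved here.

\subsection{Existing results}

\paragraph{Linear convergence of descent methods.}
Combining sufficient decrease with an error bound goes back to Polyak
\cite{P63} and Luo and Tseng \cite{LT93}; see also \cite{KNS16}, and
\cite{Z16} for converses. Attouch, Bolte and Svaiter \cite{ABS13} use the
subgradient estimate \eqref{C} below, and confine the iterates by bounding the
length of their path. The closest predecessor of our Theorem~\ref{thm2} is
\cite[Proposition~3.2 and Theorem~3.1]{ZDLZ}, where the path length is bounded
first, by a concavity estimate and an induction, and the rate is derived
afterwards. We follow Polyak's order and derive the rate first. The type of
conclusion and the ingredients are thus known; the contribution is their short
arrangement.

\paragraph{Relations among error bounds.}
For weakly convex functions, (u-KL) and (u-SEB) are equivalent and imply
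(u-HEB); see \cite[Theorem~3.1]{W23}, and \cite[Theorem~3.1]{LDZ} for a
level-set version proved with slopes and Ekeland's principle. Both papers
reverse the last implication only when the growth constant dominates the weak
convexity modulus. This restriction is missing from the equivalence quoted in
\cite{ZZZ}. That growth alone is insufficient for general functions is known
\cite[Remark~2.9]{RB}. Positive results at isolated minimizers appear in
\cite{DI,CHNT}, and are the closest relatives of our Theorem~\ref{thm3}.

\subsection{Main contributions and outline of the paper}

(i) {\bf A direct proof of linear convergence.}
The route to $(\ast)$ in \cite{ZZZ} uses its Propositions~1 and~2, Lemmas~2.1
and~2.2, Theorem~1, and two imported results on error bounds. We use only
Lemma~\ref{lem}. No envelope function, variational principle or imported
equivalence is needed. Theorem~\ref{thm1} is \cite[Theorem~1]{ZZZ} in full;
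there the underlying inequality is the same as in \cite{ZZZ}, and only the
presentation is shorter.

(ii) {\bf The corrections that $(\ast)$ needs.}
We do not prove $(\ast)$ in general, because it is false. Its replacement,
Corollary~\ref{cor}, differs in three ways: $x^0$ must be near $\Sol$ unless a
level set is bounded; \eqref{Q} becomes $d(x^k)\le M\beta^kd(x^0)$; and (u-HEB)
is not accepted as the sole error bound. Each change is needed for every
stepsize. Theorem~\ref{thm3} gives a class on which $(\ast)$ does hold.

(iii) {\bf Homotopy without error bounds.}
Theorem~\ref{thm4} proves \cite[Theorem~4]{ZZZ} from the descent property
alone. It also covers nonlinear mappings and arbitrary compact convex sets, and
gives a rate.

Section~\ref{s2} contains the linear convergence proofs. Section~\ref{s3}
applies them to the gap function and presents the counterexamples.
Section~\ref{s4} treats finite solution sets and the homotopy method.

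\section{Composite Optimization and Linear Convergence under Error Bounds}
\label{s2}

\subsection{One proximal gradient step}

In this section we minimize a lower semicontinuous function $\phi=f+r$, equal
to $+\infty$ outside $\dom r$. Its set of minimizers $\Sol$ is nonempty, and we
subtract a constant so that $\min\phi=0$.

\begin{assumption}\label{ass}
The function $r+\frac\rho2\|\cdot\|^2$ is proper, closed and convex for some
$\rho\ge0$. The function $f$ is $C^1$ near $\dom r$, and $\nabla f$ is
$L$-Lipschitz on $\dom r$.
\end{assumption}

Call $\alpha>0$ \emph{admissible} if $\alpha L<1$ and $\alpha\rho<1$. The
constants
\[
a=\tfrac12(\alpha^{-1}-L),\qquad b=\tfrac12(\alpha^{-1}+L),\qquad
m=\tfrac12(\alpha^{-1}-\rho)
\]
are then positive. A PG step sends $x\in\dom r$ to the minimizer $x^+$ of the
$2m$-strongly convex function
\[
Q_x(u)=f(x)+\ip{\nabla f(x)}{u-x}+r(u)+\tfrac1{2\alpha}\|u-x\|^2 .
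\]
We always write $s=\|x-x^+\|$.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, for admissible $\alpha$ and $x\in\dom r$,
\begin{align}
\phi(x^+)+as^2&\le\phi(x),\label{A}\\
\phi(x^+)+as^2+m\,d(x^+)^2&\le b\,d(x)^2,\label{B}\\
\dist(0,\partial\phi(x^+))&\le2bs.\label{C}
\end{align}
\end{lemma}

\begin{proof}
We have $Q_x=\phi+e$, where
$e(u)=\frac1{2\alpha}\|u-x\|^2-[f(u)-f(x)-\ip{\nabla f(x)}{u-x}]$.
On the convex set $\dom r$, the Lipschitz condition gives
\[
a\|u-x\|^2\le e(u)\le b\|u-x\|^2,\qquad\|\nabla e(u)\|\le2b\|u-x\|.
\]
Strong convexity now yields the usual three-point inequality
(cf.\ \cite[Lemma~2.3]{BT}, \cite[Lemma~2.1]{ZZZ}):
\[
\phi(x^+)+as^2+m\|u-x^+\|^2\le Q_x(x^+)+m\|u-x^+\|^2\le Q_x(u)
\le\phi(u)+b\|u-x\|^2 .
\]
Take $u=x$ for \eqref{A}, and a point of $\Sol$ nearest to $x$ for \eqref{B}.
Since $x^+$ minimizes $\phi+e$, we have $-\nabla e(x^+)\in\partial\phi(x^+)$,
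which gives \eqref{C}.
\end{proof}

\subsection{The level-set proximal error bound}

\begin{theorem}[Theorem 1 of \cite{ZZZ}]\label{thm1}
Let Assumption~\ref{ass} hold, and let $\nu>0$.

{\rm(i)} If $d(x)\le c\|x-x^+\|$ on $[\phi<\nu]$ with $c>0$, and
$\alpha(c^2+1)(L+\rho)<1$, then there is $\beta\in(0,1)$ such that \eqref{Q}
holds for every $x^0\in[\phi<\nu]$.

{\rm(ii)} If $\alpha$ is admissible and \eqref{Q} holds for every
$x^0\in[\phi<\nu]$, then $d(x)\le(1-\beta)^{-1}\|x-x^+\|$ on $[\phi<\nu]$.
\end{theorem}

\begin{proof}
(i) The stepsize is admissible, and \eqref{A} keeps the iterates in
$[\phi<\nu]$. There \eqref{B} gives $m\,d(x^+)^2\le(b-a/c^2)\,d(x)^2$. The
stepsize condition gives $2a>c^2(L+\rho)=2c^2(b-m)$, so $b-a/c^2<m$.

(ii) We have $d(x)\le s+d(x^+)\le s+\beta d(x)$.
\end{proof}

\begin{remark}
The constant $c$ depends on $\alpha$, so the condition in (i) cannot be secured
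by shrinking $\alpha$. If $r=0$, then $s\le\alpha L\,d(x)$. Unless $f$ is
constant, this forces $\alpha Lc\ge1$, and hence $\alpha(c^2+1)L\ge2$. The next
proof therefore does not use Theorem~\ref{thm1}.
\end{remark}

\subsection{Uniform error bounds}

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold, together with {\rm(u-KL)} or {\rm(u-SEB)}. For
every admissible $\alpha$ there are $\beta\in(0,1)$ and $C,M,\delta',\nu'>0$
with the following property. If $d(x^0)<\delta'$ and $\phi(x^0)<\nu'$, then the
PG iterates converge to some $x^\infty\in\Sol$, and for all $k\ge0$,
\begin{equation}\label{R}
\phi(x^{k+1})\le\beta^2\phi(x^k),\qquad
\|x^k-x^\infty\|\le C\sqrt{\phi(x^k)},\qquad
d(x^k)\le M\beta^kd(x^0).
\end{equation}
If $[\phi\le\varepsilon]$ is bounded for some $\varepsilon>0$, the condition
$d(x^0)<\delta'$ can be dropped after decreasing $\nu'$.
\end{theorem}

\begin{proof}
\emph{Step 1: One step contracts the value.}
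Let $\phi(x)<\nu$ and $d(x)<\eta:=\delta\sqrt{m/b}$. By \eqref{A} and
\eqref{B}, the error bound applies at $x^+$. We claim that
\[
\phi(x^+)\le Ks^2
\]
for a constant $K>0$. Under (u-KL), this follows from \eqref{C} with
$K=4\mu b^2$. Under (u-SEB), \eqref{C} gives
$d(x)\le s+d(x^+)\le(1+2\mu b)s$, so \eqref{B} gives the claim with
$K=b(1+2\mu b)^2$. Put $h=\sqrt\phi$, $\beta=(1+a/K)^{-1/2}$ and
$C=1/((1-\beta)\sqrt a)$. The claim and \eqref{A} yield
\begin{equation}\label{step}
h(x^+)\le\beta h(x),\qquad s\le h(x)/\sqrt a\le C\big(h(x)-h(x^+)\big).
\end{equation}

\emph{Step 2: Iteration.}
By \eqref{step}, the step increases neither $\phi$ nor $d+Ch$. Hence
\[
U=\{x:\ \phi(x)<\nu,\ d(x)+Ch(x)<\eta\}
\]
is invariant. It contains $x^0$ if we take $\delta'=\eta/2$ and
$\nu'=\min\{\nu,\eta^2/(4C^2)\}$. Summing \eqref{step} shows that the path from
$x^k$ onward has length at most $Ch(x^k)$. So the iterates converge, and the
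limit lies in $\Sol$ by lower semicontinuity. Since $h(x^1)\le\sqrt b\,d(x^0)$
by \eqref{B}, all of \eqref{R} follows, with $M=\max\{1,C\sqrt b/\beta\}$.

For the last assertion, $\phi$ is bounded away from $0$ on the compact set
$[\phi\le\varepsilon]\cap[d\ge\delta']$. Thus $[\phi<\nu']\subset[d<\delta']$
for small $\nu'$.
\end{proof}

\begin{remark}[The hypothesis is necessary]
Let $v\in\partial\phi(x)=\partial Q_x(x)$. Strong convexity gives
\[
\phi(x)-\|v\|s+ms^2\le Q_x(x^+)\le\min\{\phi(x),\ \phi(x^+)+bs^2\}.
\]
Hence $s\le\|v\|/m$ and $\phi(x)-\phi(x^+)\le(1/m+b/m^2)\|v\|^2$. The first
inequality of \eqref{R} at $k=0$ therefore implies (u-KL), and the second then
gives (u-SEB). The known equivalence of these two bounds comes out as a
by-product.
\end{remark}

\section{The Gap Function for (VIP)}\label{s3}

Taking $f=g$, $r=\mathcal I_\X$ and $\rho=0$ in Theorem~\ref{thm2} gives the
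corrected form of $(\ast)$. Compactness of $\Sol$ is not needed.

\begin{corollary}\label{cor}
Suppose $\nabla g$ is $L$-Lipschitz on $\X$, $\psi$ satisfies {\rm(u-KL)} or
{\rm(u-SEB)}, and $0<\alpha<1/L$. From every $x^0\in\X$ with $d(x^0)$ and
$g(x^0)$ small enough, PG converges to a solution of {\rm(VIP)}, and \eqref{R}
holds with $\phi=\psi$. If $[\psi\le\varepsilon]$ is bounded for some
$\varepsilon>0$, in particular if $\X$ is compact, it suffices that $g(x^0)$ be
small.
\end{corollary}

Each example below satisfies the hypotheses of $(\ast)$ with $\lambda=1$, and
violates its conclusion for every $\alpha>0$.

\begin{example}[A small gap does not locate the initial point]\label{ex1}
Let $\X=\RR$ and $F(x)=x/(1+x^2)$. Then $\Sol=\{0\}$, $g=F^2/2$, and
$g'(x)=x(1-x^2)/(1+x^2)^3$ is Lipschitz. All three error bounds hold, since
$g(x)\sim x^2/2$ and $g'(x)\sim x$ at $0$. Yet $g(x^0)\to0$ as $x^0\to\infty$,
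and from any $x^0>1$ the iterates increase. This also refutes
\cite[Lemma~2.2]{ZZZ}, which passes from uniform to level-set error bounds.
\end{example}

The other two examples share one construction. Write $x=(t,z)$, and let
\[
\X=[0,2]\times[0,1],\qquad F(x)=(0,u),\qquad u=q(t)-2z,
\]
where $q$ is $C^2$ and $0\le q\le2$ on $[0,2]$. Then $x-y(x)=(0,w)$ with
$w=\proj_{[z-1,z]}(u)$, so
\[
g(x)=uw-\tfrac12w^2,\qquad\nabla g(x)=\big(q'(t)w,\ u-3w\big).
\]
In particular $\nabla g$ is Lipschitz on $\X$. The solution set, given by
$w=0$, consists of the edges $z=0$ and $z=1$ and the curve $z=q(t)/2$. Since
$|w|$ is one of $z$, $1-z$ and $|u|$, we have $|w|\ge d(x)$. Since
$0\in[z-1,z]$, we have $uw\ge w^2$. Hence $g\ge d^2/2$ on $\X$, and (u-HEB)
holds.

\begin{example}[The distance need not contract at each step]\label{ex2}
Take $q(t)=t$, so that $F$ is affine. Let $x\in\X\setminus\Sol$. Then $w<0$ if
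$t=0$, and $w>0$ if $t=2$. Adding an outward normal to $\nabla g(x)$ therefore
cannot reduce the absolute value of its first coordinate $w$. Thus
$\|v\|\ge|w|\ge d(x)$ for all $v\in\partial\psi(x)$, which is (u-SEB). Weak
convexity gives $g(x)\le\|v\|d(x)+\frac L2d(x)^2\le(1+\frac L2)\|v\|^2$, which
is (u-KL). So all three bounds hold on the whole of $\X$.

Fix $\alpha>0$ and let $\tau>0$ be small. The distance from $x$ to the line
$z=t/2$ is $|u|/\sqrt5$.
\begin{itemize}
\item If $\alpha<2/5$, take $x^0=(5\tau,\tau)$. Then $\nabla g(x^0)=(\tau,0)$
and $x^1=((5-\alpha)\tau,\tau)$. As $3-\alpha>\sqrt5$, both points are nearest
to the edge $z=0$, and $d(x^1)=d(x^0)=\tau$.
\item If $\alpha\ge2/5$, take $x^0=(1+\tau,1/2)$. Then
$\nabla g(x^0)=(\tau,-2\tau)$, and the step multiplies $u$ by $1-5\alpha$. Thus
$d(x^1)=|1-5\alpha|\,d(x^0)\ge d(x^0)>0$.
\end{itemize}
In both cases \eqref{Q} fails, although $d(x^0)$ and $g(x^0)$ tend to $0$ with
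$\tau$.
\end{example}

\begin{example}[(u-HEB) does not give convergence to a solution]\label{ex3}
Take $q(t)=t^6\sin^2(1/t)/32$ with $q(0)=0$. This $C^2$ function has local
maximizers $t_j\downarrow0$ with $q_j=q(t_j)>0$. At $x_j=(t_j,q_j/5)$ we have
$w=q_j/5$ and $u=3w$. Hence $\nabla g(x_j)=0$, while $g(x_j)=q_j^2/10>0$. These
non-solutions are fixed by PG and converge to the solution $(0,0)$.
\end{example}

\section{Classes of (VIP) with Stronger Guarantees}\label{s4}

\subsection{Polyhedral problems with finitely many solutions}

Example~\ref{ex1} has unbounded level sets, and Examples~\ref{ex2}
and~\ref{ex3} have non-isolated solutions. For polyhedral $\X$, excluding these
two features restores $(\ast)$.

\begin{theorem}\label{thm3}
Let $\X$ be polyhedral, $\Sol$ finite, $\nabla g$ $L$-Lipschitz on $\X$, and
$[\psi\le\varepsilon]$ bounded for some $\varepsilon>0$. Suppose $\psi$
satisfies any one of the three uniform error bounds. Then for every
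sufficiently small $\alpha>0$ there are $\nu>0$ and $\beta\in(0,1)$ such that
\eqref{Q} holds whenever $\psi(x^0)<\nu$.
\end{theorem}

We use one standard fact \cite[Theorem~4.1.1]{FP}. For a polyhedron $\X$ and
any point $z$, we have $\proj_\X(z+\xi)=\proj_\X(z)+P(\xi)$ for all small
$\xi$, where $P$ is the projection onto a closed convex cone depending on $z$.

\begin{proof}
By the second inequality of \eqref{R}, (u-HEB) holds in every case, say with
constant $\mu$. Fix a solution and translate it to $0$, so that $y(0)=0$. The
fact above, at $z=-\lambda F(0)$, gives
$y(x)=P(x-\lambda\nabla F(0)x)+o(\|x\|)$. By \eqref{grad},
\[
\nabla g(x)=F(0)+G(x)+o(\|x\|),
\]
with $G$ positively homogeneous of degree one. Integrating along $[0,x]$ gives
$g(x)=\ip{F(0)}x+\frac12\ip{G(x)}x+o(\|x\|^2)$. Comparing the two expansions,
\[
\ip{\nabla g(x)}x=\tfrac12g(x)+\tfrac16g(3x)+o(\|x\|^2).
\]
Near $0$ the polyhedron $\X$ coincides with a cone. So for small $x\in\X$ we
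have $3x\in\X$, $g(3x)\ge0$ and $g(x)\ge\|x\|^2/\mu$. With $c=1/(4\mu)$, this
proves the secant inequality $\ip{\nabla g(x)}x\ge c\|x\|^2$ for $x\in\X$ near
$0$.

The passage to a contraction is standard (cf.\ \cite[Theorem~2.1]{LDZ}). The PG
map is continuous and fixes $0$, so the secant inequality applies at $x^+$ when
$x\in\X$ is small. The projection inequality
$\ip{x-\alpha\nabla g(x)-x^+}{x^+}\ge0$ then gives
\begin{align*}
\|x\|^2&\ge\|x^+\|^2+s^2+2\alpha\ip{\nabla g(x)}{x^+}\\
&\ge(1+2\alpha c)\|x^+\|^2+s^2-2\alpha Ls\|x^+\|
\ \ge\ (1+2\alpha c-\alpha^2L^2)\|x^+\|^2 .
\end{align*}
Let $\alpha L<1$ and $\alpha L^2<2c$, and put
$\beta=(1+2\alpha c-\alpha^2L^2)^{-1/2}<1$. As $\Sol$ is finite, we obtain
$d(x^+)\le\beta d(x)$ for all $x\in\X$ near $\Sol$. For small $\nu$ this covers
$[\psi<\nu]$, as in Theorem~\ref{thm2}, and that set is invariant by
\eqref{A}.
\end{proof}

\subsection{The homotopy continuation method}

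Let $\X$ be compact and let $H$ be an auxiliary mapping, such as $H(x)=x$.
Write $g_t$ for the gap function of $tH+(1-t)F$, so that $g_0=g$. By Brouwer's
theorem the corresponding map $y(\cdot)$ has a fixed point, so $\min_\X g_t=0$.

The method of \cite[Algorithm~3]{ZZZ} fixes $\theta\in(0,1)$ and starts from
$t_0=1$ and a zero $x^0\in\X$ of $g_1$. At stage $k$ it tries $i=1,2,\dots$ in
turn:
\begin{enumerate}
\item Set $t=(1-\theta^i)t_k$, and run PG on $g_t$ from $x^k$ with an
admissible stepsize. Let $\hat x$ be the limit of the run; we allow any cluster
point.
\item If $g_t(\hat x)=0$, end the stage with $(t_{k+1},x^{k+1})=(t,\hat x)$.
\end{enumerate}
The following hypothesis is the one made in \cite[Theorem~4]{ZZZ}.

\begin{assumption}\label{sep}
There is $\sigma>0$ such that, for all $t\in[0,1]$, every stationary point $x$
of $g_t+\mathcal I_\X$ that is not a minimizer satisfies $g_t(x)>\sigma$.
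\end{assumption}

\begin{theorem}\label{thm4}
Let $\X$ be compact and convex, let $F$ and $H$ be $C^1$ with derivatives
Lipschitz on $\X$, and let Assumption~\ref{sep} hold. Put
$D=\operatorname{diam}(\X)\max_\X\|F-H\|$, and choose an integer $N\ge1$ with
$D\theta^N\le\sigma$. Then every stage ends within $N$ trials, and
\[
g(x^k)\le D(1-\theta^N)^k .
\]
In particular, every cluster point of $\{x^k\}$ solves {\rm(VIP)}.
\end{theorem}

Theorem~4 of \cite{ZZZ} is the last assertion for affine mappings on a
polytope.

\begin{proof}
Each $\nabla g_t$ is Lipschitz on $\X$ by \eqref{grad}. The definition of $g_t$
as a maximum gives
\begin{equation}\label{lip}
|g_t(x)-g_{t'}(x)|\le D|t-t'|\qquad(x\in\X).
\end{equation}
Suppose stage $k$ reaches trial $N$. Since $g_{t_k}(x^k)=0$, that run starts at
a value $g_t(x^k)\le D\theta^N\le\sigma$. By \eqref{A}, its values do not
increase and its step lengths tend to $0$. Thus $g_t(\hat x)\le\sigma$, and
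$\hat x$ is fixed by the continuous PG map, hence stationary.
Assumption~\ref{sep} forces $g_t(\hat x)=0$, so the stage ends. Consequently
$t_{k+1}\le(1-\theta^N)t_k$ for all $k$, and \eqref{lip} gives
$g(x^k)\le Dt_k\le D(1-\theta^N)^k$. Continuity of $g$ gives the last
assertion.
\end{proof}

\end{document}
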